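# When Does the Robust Bellman Equation Solve Distributionally Robust Control with Exogenous Inputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust stochastic control when the input process is exogenous: it may depend on its own past, but not on the controller's behavior. The current-action-unaware robust Bellman equation has been proposed for such inputs. Its adversary sees all past actions, however, so it gives only a lower bound on the optimal guarantee. For smooth systems with additive noise and a small ambiguity radius $\delta$, we find a sharp threshold for the exactness of this bound, without any concavity assumption. Let $p$ be the order at which the discounted moments of the linearized nominal optimal closed loop start to grow. If $p>2$, the Bellman equation is exact and a deterministic stationary policy is optimal. If $p<2$, it falls short by $\delta^{1/(2-p)+o(1)}$ at every fully actuated state, and one private coin toss gains an amount of this order. The threshold and the exponent are the same for every $f_k$-divergence and for the quadratic Wasserstein cost. For finite action spaces with a switching policy and $f_k$ ambiguity, the uniform gap is $\Theta(\sqrt\delta)$, the order of the entire cost of robustness.

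## 1 Introduction

Many control problems in operations and finance have known dynamics
$$X_{t+1}=f(X_t,A_t,W_t) \tag{1.1}$$
driven by an input $W_t$, such as demand, arrivals or returns. Classical dynamic programming takes the inputs to be i.i.d. To protect against temporal dependence, Wang, Meng, Si, Blanchet and Zhou [1] let an adversary choose each conditional input law from a ball of radius $\delta$ around a nominal law. Their adversary is either current-action-aware (CAA) or current-action-unaware (CAU). Each model has a robust Bellman equation, with solution $u^*$ or $\bar u^*$, and they show how to learn these solutions from data. For exogenous inputs, such as an autoregressive process, they recommend the CAU model.

A CAU adversary is denied only the current action. It still observes the state and every earlier action, whereas an exogenous process observes none of them. The best guarantee $v_{\mathrm E}$ against exogenous inputs therefore satisfies $v_{\mathrm E}\ge\bar u^*$. Any difference is a modeling bias that more data cannot remove. Since dynamic programming for $v_{\mathrm E}$ takes a probability law as its state, it matters when the ordinary robust Bellman equation suffices.

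We show that the answer depends on a stability property of the *nominal* optimal policy. Let $M_t$ be the derivative of the closed-loop trajectory at time $t$ with respect to its starting point, and let $\alpha$ be the discount factor. There is a critical order $p$ such that $\alpha^tE\|M_t\|^q$ decays for $q<p$ and grows for $q>p$. Table 1 summarizes the results.

**Table 1.** The gap $v_{\mathrm E}-\bar u^*$ as $\delta\downarrow0$.

| Nominal optimal policy | Ambiguity set | Gap |
|---|---|---|
| Smooth, $p>2$ | $f_k$ or Wasserstein | Exactly $0$ |
| Smooth, $p=2$ | $f_k$ or Wasserstein | Smaller than every power of $\delta$ |
| Smooth, $p<2$, fully actuated | $f_k$ or Wasserstein | $\delta^{1/(2-p)+o(1)}$ |
| Switches between finitely many actions | $f_k$ | $\Theta(\sqrt\delta)$ uniformly, $\Theta(\delta)$ away from ties |

The mechanism is as follows. Suppose the controller privately decides whether to perturb its first action by $\epsilon$. This costs about $\epsilon^2$. The two possible trajectories separate with discounted probability about $\epsilon^p$. Once they do, no input law is worst for both, and the controller gains about $\sqrt\delta$. The net gain $\sqrt\delta\,\epsilon^p-\epsilon^2$ explains the exponent. We prove that this gain is secured against every exogenous input, and that no use of memory or randomization improves its exponent.

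Three modeling consequences follow.

- For discounted mean-square stable loops, the Bellman equation solves the exogenous problem exactly.
- In smooth systems with small $\delta$, the CAU and CAA values coincide. Hiding only the current action then captures none of the benefit of exogeneity.
- When $p<1$, one coin toss is worth more than replacing the nominal policy by the robust Bellman policy.

### 1.1 Literature Review

Robust dynamic programming under rectangularity is developed in [2, 3], and the role of the players' information in [1, 4]. The adversaries in these works observe the state. The distinction between oblivious and adaptive adversaries is classical for online algorithms [5], where a few random bits are known to be powerful [6].

Laurière, Neufeld and Park [7] study the same class of input laws as ours, in robust mean-field control. They establish dynamic programming on the space of state distributions. The value of randomization in static robust problems is studied in [8]. In concave problems, Jensen's inequality shows that randomization is useless. We know of no earlier threshold or rate for the gap in nonconcave control.

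Our one-period estimates use the dual representations of [9, 10] and the small-radius expansions of [11, 12]. We rederive the uniform versions that we need. Lipschitz regularity of Wasserstein robust values is studied in [13]; our argument needs second-order control.

Moment Lyapunov exponents, and homogeneous test functions for two trajectories sharing one noise, come from random dynamical systems [14, 15]. Our lower bound uses a test function of Chetaev type and a filtration by growth rates in the spirit of [16]. We construct this function without an irreducibility assumption on the Jacobians.

### Remarks on Paper Organization

Section 2 gives the framework, and Section 3 states the threshold theorem. Sections 4 and 5 present the upper and lower bounds. Section 6 treats finite action spaces and general dynamics. The appendices contain the proofs.

## 2 Distributionally Robust Control with Exogenous Inputs

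The state, action and input spaces $\mathbb X,\mathbb A,\mathbb W$ are Polish. The map $f$ and the reward $r(x,a,w)\in[0,1]$ are Borel. Fix $\alpha\in(0,1)$ and put $\beta=(1-\alpha)^{-1}$ and $\kappa=\sqrt\delta$. We write $\psi(g)=\int g\,d\psi$, and $\|g\|$ for the supremum norm.

Given a nominal law $\mu$, the ambiguity set $\mathcal P$ is one of the following.

- The **$f_k$ ball**, for $k>1$, is $\{\psi\ll\mu:\mu(f_k(d\psi/d\mu))\le\delta\}$, where $f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$.
- The **Wasserstein ball**, for $\mathbb W=\mathbb R^d$, consists of the laws of all $W'$ with $E|W'-W|^2\le\delta$ for some $W\sim\mu$.

Write $\rho(g)=\inf_{\psi\in\mathcal P}\psi(g)$.

### 2.1 Controller and Adversary Policies

Fix an initial state $x$. A policy $\pi$ chooses $A_t$ as a Borel function of $W_0,\dots,W_{t-1}$ and a private uniform seed $\omega$.

**Definition 1 (Exogenous input).** An exogenous input $\gamma$ is a process $(W_t)$, independent of $\omega$, such that the conditional law $\psi_t$ of $W_t$ given $W_0,\dots,W_{t-1}$ always lies in $\mathcal P$. The exogenous robust value is
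$$v_{\mathrm E}(x)=\sup_\pi\inf_\gamma J(x,\pi,\gamma),\qquad J(x,\pi,\gamma)=E\sum_{t\ge0}\alpha^tr(X_t,A_t,W_t).$$

### 2.2 Robust Bellman Equations

The CAA and CAU equations of [1] are
$$u^*(x)=\mathcal Tu^*(x):=\sup_{a}\rho\big(r(x,a,\cdot)+\alpha u^*(f(x,a,\cdot))\big),$$
$$\bar u^*(x)=\overline{\mathcal T}\bar u^*(x):=\sup_{\nu}\rho\Big(\int\big[r(x,a,\cdot)+\alpha\bar u^*(f(x,a,\cdot))\big]\nu(da)\Big),$$
where $\nu$ ranges over probability measures on $\mathbb A$. Both operators are $\alpha$-contractions. We assume bounded Borel solutions with Borel maximizers, which is automatic under Assumption 1 below. Let $a^*(x)$ be the CAA maximizer, and let $u_0$ be the nominal value, obtained at $\delta=0$. Then
$$u^*\le\bar u^*\le v_{\mathrm E}\le u_0. \tag{2.1}$$
Indeed, given the past, an exogenous $W_t$ is independent of $A_t$ and has its law in $\mathcal P$. The CAU policy therefore earns at least $\bar u^*$. The last inequality holds because the i.i.d. nominal input is exogenous.

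For $z=(x,a)$, put
$$g_z(w)=r(z,w)+\alpha u^*(f(z,w)),\qquad \Delta(z)=u^*(x)-\rho(g_z)\ge0 .$$
Let $Z_t=(X_t,A_t)$, and let $E_t$ denote conditioning on $(\omega,W_0,\dots,W_{t-1})$. Then
$$E_t[r(Z_t,W_t)+\alpha u^*(X_{t+1})]=\psi_t(g_{Z_t}).$$
Telescoping gives, for every $\pi$ and $\gamma$,
$$J(x,\pi,\gamma)-u^*(x)=E\sum_{t\ge0}\alpha^t\big[\psi_t(g_{Z_t})-\rho(g_{Z_t})-\Delta(Z_t)\big]. \tag{2.2}$$
Thus the controller gains when the input law is not the worst one for its actual position, and pays $\Delta$ for departing from $a^*$.

## 3 Adversarial Models and Closed-Loop Stability

### 3.1 Regularity Conditions

**Assumption 1 (Additive inputs).**

- $\mathbb X=\mathbb W=\mathbb R^d$, and $\mathbb A\subset\mathbb R^{d_{\mathbb A}}$ is compact.
- $f(x,a,w)=F(x,a)+w$ and $r=r(x,a)$, with $F$ and $r$ bounded and Lipschitz.
- $\mu$ has a positive $C^3$ density $m$ whose derivatives up to order three are integrable. For all $R,s\ge1$,
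$$\sup_{|b|\le R}\int\Big(\frac{m(w+b)}{m(w)}\Big)^sm(w)\,dw<\infty .$$

Gaussian, logistic and Student densities qualify. Under Assumption 1, states and actions reveal the past inputs, so our policies are the history-dependent policies of [1]. Put
$$\tau_yu=u(y+\cdot),\qquad Ku(y)=\mu(\tau_yu),\qquad Q_0(x,a)=r(x,a)+\alpha Ku_0(F(x,a)).$$
Note that $\|Ku\|_{C^3}\le C\|u\|$. A vector $v$ is a *period* of $u_0$ if $\tau_vu_0=u_0$.

**Assumption 2 (Smooth nominal optimum).**

- $\mathbb A$ is convex, and $F,r$ have bounded continuous derivatives up to order three.
- There are $c_0>0$ and actions $a_0(x)$, at distance at least $c_0$ from the complement of $\mathbb A$, such that $u_0(x)-Q_0(x,a)\ge c_0|a-a_0(x)|^2$ for all $x,a$.
- The periods of $u_0$ contain no line.

These conditions involve only the nominal problem. By the implicit function theorem, $a_0$ and the closed-loop map $h_0(x)=F(x,a_0(x))$ have bounded derivatives up to order two.

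### 3.2 The Critical Moment and the Threshold Theorem

Fix a closed ball $\mathbb Y$ containing the range of $F$. For i.i.d. nominal inputs and $Y_0=y\in\mathbb Y$, define
$$Y_{t+1}=h_0(Y_t+W_t),\qquad M_t(y)=\nabla h_0(Y_{t-1}+W_{t-1})\cdots\nabla h_0(Y_0+W_0).$$

**Definition 2 (Critical moment).** For $q>0$, let
$$\Lambda(q)=\lim_{t\to\infty}\frac1t\log\sup_{y\in\mathbb Y}E\|M_t(y)\|^q,\qquad p=\sup\{q>0:\alpha e^{\Lambda(q)}<1\}.$$

The limit exists in $[-\infty,\infty)$ by submultiplicativity. By Jensen's inequality, $\Lambda(q)/q$ is nondecreasing. Hence
$$\alpha e^{\Lambda(q)}<1\ \text{ for }q<p,\qquad \alpha e^{\Lambda(q)}>1\ \text{ for }q>p. \tag{3.1}$$
Let $L=1\vee\sup_x\|\nabla h_0(x)\|$. Then $\Lambda(q)\le q\log L$, so $p>0$. Also $\Lambda(q')\le\Lambda(q)+(q'-q)\log L$ for $q'>q$. Consequently $p>2$ is equivalent to $\alpha e^{\Lambda(2)}<1$, and $p<2$ is equivalent to $\alpha e^{\Lambda(2)}>1$.

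**Theorem 1 (Stability threshold).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal P$ be an $f_k$ ball or a Wasserstein ball. Then $\bar u^*=u^*$ for all small $\delta$. Moreover:*

1. *If $p>2$, then $v_{\mathrm E}=\bar u^*$ for all small $\delta$, and the deterministic stationary policy $a^*$ is optimal against exogenous inputs.*
2. *If $p=2$, then $\|v_{\mathrm E}-\bar u^*\|=O(\delta^j)$ for every $j$.*
3. *If $p<2$, then at every state $x$ where $\nabla_aF(x,a_0(x))$ has rank $d$,*
$$\lim_{\delta\downarrow0}\frac{\log\big(v_{\mathrm E}(x)-\bar u^*(x)\big)}{\log\delta}=\frac1{2-p}.$$
*This exponent is attained by policies that toss one fair coin at time $0$ and follow $a^*$ afterwards.*

Theorem 1 follows from Proposition 1 and Theorems 2 and 3 below. In case 2, we do not decide whether the gap vanishes.

### 3.3 Modeling Examples

**Example 1 (Nonexpansive feedback).** If $\alpha\sup_x\|\nabla h_0(x)\|^2<1$, then $p>2$. This covers scalar replenishment rules whose post-order level has slope in $[0,1]$. The reward need not be concave.

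**Example 2 (Steep feedback).** Let $d=1$, and suppose $h_0$ changes by $b$ across an interval $I$ of length $\ell$. Put $m_I=\min\{m(x-y):x\in I,\ y\in\mathbb Y\}$. For $q\ge1$, Jensen's inequality gives
$$e^{\Lambda(q)}\ge\inf_{y\in\mathbb Y}\int_I|h_0'(x)|^qm(x-y)\,dx\ge m_I\,b^q\,\ell^{1-q}.$$
So $p<2$ whenever $\ell<\alpha m_Ib^2$. A sufficiently steep smoothed threshold rule is therefore unstable, even if it is monotone.

**Example 3 (Every smooth closed loop occurs).** We use an inverse construction in the manner of [17]. Take $h_0,u\in C_b^3$, where the periods of $u$ contain no line. Let $\mathbb A$ be a large ball and $F(x,a)=a$. For small $\epsilon>0$, set
$$r(x,a)=\tfrac12+\epsilon\big[u(x)-\alpha Ku(a)-|a-h_0(x)|^2\big].$$
Then $u_0=\beta/2+\epsilon u$, and Assumption 2 holds with closed loop $h_0$.

For $h_0(x)=\sin bx$ with $b\ge1$ and standard Gaussian inputs, $E\log|\cos b(y+W)|$ is bounded below uniformly in $b$ and $y$. Hence $q(\log b-C)\le\Lambda(q)\le q\log b$, and $p\sim\log(1/\alpha)/\log b$ as $b\to\infty$. The exponent in Theorem 1 then approaches $1/2$.

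## 4 The Value of Exogeneity: Upper Bounds

From now on, $c$ and $C$ denote positive constants that do not depend on $\delta$, and $\delta$ is sufficiently small. Assumptions 1 and 2 are in force in Sections 4 and 5 unless stated otherwise. Write
$$\|g\|_{0,1}=\|g\|+\operatorname{Lip}(g),\qquad \|g\|_{1,1}=\|g\|+\|\nabla g\|_{0,1}.$$
Put $h(x)=F(x,a^*(x))$ and
$$D_u(y,\psi)=\psi(\tau_yu)-\rho(\tau_yu),\qquad D=D_{u^*}.$$
With $Y_t=F(X_t,A_t)$, identity (2.2) becomes
$$J(x,\pi,\gamma)-u^*(x)=E\sum_{t\ge0}\alpha^t\big[\alpha D(Y_t,\psi_t)-\Delta(Z_t)\big]. \tag{4.1}$$

**Proposition 1 (Second-order regularity).**

1. *$\|u^*-u_0\|_{1,1}+\|a^*-a_0\|_{0,1}+\|h-h_0\|_{0,1}\le C\kappa$.*
2. *$c|a-a^*(x)|^2\le\Delta(x,a)\le C|a-a^*(x)|^2$ for all $x,a$.*
3. *There is a Borel family $\psi^y\in\mathcal P$ with $D(y',\psi^y)\le C\kappa|y'-y|^2$ for all $y,y'\in\mathbb Y$.*
4. *$\bar u^*=u^*$.*

Let $\mathcal C_q$ be the space of continuous functions $\Phi(y,v)$ on $\mathbb Y\times\mathbb R^d$ that are positively homogeneous of degree $q$ in $v$. We identify it with $C(\mathbb Y\times S^{d-1})$. Define a positive bounded operator on $\mathcal C_q$ by
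$$\mathcal L\Phi(y,v)=\int\Phi\big(h_0(y+w),\nabla h_0(y+w)v\big)\,\mu(dw).$$
With $n_0(y,v)=|v|^q$, we have $n_t(y,v):=\mathcal L^tn_0(y,v)=E|M_t(y)v|^q$. This nominal operator governs nearby trajectories under every admissible input law.

**Lemma 1 (Uniform linearization).** *For $\Phi\in\mathcal C_q$ and $\epsilon>0$, there is $\eta>0$ such that, for all small $\delta$, all $\psi\in\mathcal P$, $y\in\mathbb Y$ and $|v|\le\eta$,*
$$\Big|\int\Phi\big(h(y+w),\,h(y+v+w)-h(y+w)\big)\psi(dw)-\mathcal L\Phi(y,v)\Big|\le\epsilon|v|^q .$$

The upper bound uses the *shadow input*, which simulates the Bellman policy and attacks the simulated system:
$$\widetilde Y_0=h(x),\qquad \psi_t=\psi^{\widetilde Y_t},\qquad \widetilde Y_{t+1}=h(\widetilde Y_t+W_t). \tag{4.2}$$
This input is exogenous and does not depend on the policy actually used.

**Theorem 2 (Upper bound).** *Let $0<q\le2$ and $q<p$. Against the shadow input, from every state $x$, every policy earns at most $u^*(x)$ if $q=2$, and at most $u^*(x)+C_q\delta^{1/(2-q)}$ if $q<2$.*

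## 5 The Value of Exogeneity: Lower Bounds

The first ingredient says that one input law cannot be worst for two separated states.

**Lemma 2 (Separation).** *Let $\mathcal K\subset\mathbb Y^2$ be a compact set of pairs whose differences are not periods of $u_0$. If $u=u_\delta$ satisfies $\|u-u_0\|_{1,1}=O(\kappa)$, then*
$$D_u(y,\psi)+D_u(y',\psi)\ge c\kappa\qquad\text{for all }(y,y')\in\mathcal K,\ \psi\in\mathcal P.$$
*For $f_k$ balls, Assumption 1 and $\|u-u_0\|=O(\kappa)$ suffice.*

The second ingredient certifies that trajectories do separate. Growth of $E\|M_t\|^q$ is not enough by itself, because nonlinear terms or the adversary might push the perturbation into a contracting direction. We therefore need a strict inequality that survives perturbation.

**Lemma 3 (Instability certificate).** *Let $q>p$ and $y_*\in\mathbb Y$. There are $\theta\in(0,\alpha)$, $\Phi\in\mathcal C_q$ and a unit vector $v_*$ such that*
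$$\theta\mathcal L\Phi\ge\Phi+n_0,\qquad \Phi(y_*,v_*)>0 .$$

The function $\Phi$ is allowed to change sign.

**Theorem 3 (Lower bound).** *Let $p<q<2$, and suppose $\nabla_aF(x,a_0(x))$ has rank $d$. Some policy that tosses one fair coin at time $0$, and then follows $a^*$, earns at least $u^*(x)+c_{q,x}\delta^{1/(2-q)}$ against every exogenous input.*

*Remark.* By (4.1) and (4.2), the policy $a^*$ guarantees exactly $u^*$. By Proposition 1, the nominal policy $a_0$ guarantees $u^*-O(\delta)$. Solving the robust Bellman equation thus improves the guarantee by $O(\delta)$. When $p<1$, the coin toss improves it by an amount of larger order.

## 6 Finite Action Spaces and General Dynamics

### 6.1 The Finite Action Case

The CAU learning guarantees in [1] are stated for finite $\mathbb A$. In that case, let $\operatorname{gap}(x)$ be the difference between the largest and second largest entries of $Q_0(x,\cdot)$. The map $h_0$ is defined wherever this gap is positive.

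**Assumption 3 (Switching).** The set $\mathbb A$ is finite, and:

1. $\mu\{w:\operatorname{gap}(y+w)\le\epsilon\}\le C\epsilon$ for all $y\in\mathbb Y$ and $\epsilon>0$.
2. At some state $x_*$, exactly two actions $a_1,a_2$ are nominally optimal. Each is uniquely optimal at states arbitrarily close to $x_*$.
3. For some $w_*$, both states $F(x_*,a_i)+w_*$ have positive gap, and the difference of their images under $h_0$ is not a period of $u_0$.

For example, take $d=1$, $\mathbb A=\{-1,1\}$, $F(x,a)=a$, $r=(1+a\tanh x)/2$ and centered Gaussian inputs. Assumption 3 holds with $x_*=w_*=0$.

**Theorem 4 (Switching policies).** *Suppose Assumptions 1 and 3 hold, and let $\mathcal P$ be an $f_k$ ball. For all small $\delta$,*
$$c\sqrt\delta\le\|v_{\mathrm E}-\bar u^*\|\le\|u_0-\bar u^*\|\le C\sqrt\delta .$$
*Moreover, $v_{\mathrm E}(x)-\bar u^*(x)\ge c\delta$ at every state, and $v_{\mathrm E}(x)-\bar u^*(x)\le C\delta$ whenever $\operatorname{gap}(x)>C\sqrt\delta$.*

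### 6.2 The Case of General Dynamics

For the $\chi^2$ ball ($k=2$), a single secret deviation controls the gap to the CAA value without Assumptions 1–3. Let $\sigma_z$ be the standard deviation of $g_z$ under $\mu$, and put $e_z=(g_z-\mu(g_z))/\sigma_z$.

Start two systems at $Z_0=z$ and $Z_0'=z'$. Let both follow $a^*$ afterwards, with the same i.i.d. nominal inputs. Define
$$S_\theta(z,z')=\sum_{t\ge0}\theta^tE\|e_{Z_t}-e_{Z_t'}\|_{L^2(\mu)}^2,$$
$$\Gamma_\theta(x,s)=\sup_a\big\{s\,S_\theta\big((x,a^*(x)),(x,a)\big)-\Delta(x,a)\big\}.$$

**Theorem 5 (General dynamics).** *Let $k=2$, and suppose $\sigma_z\ge\sigma$ for all $z$, where $\sigma\in(0,1]$. Let $\epsilon\in(0,1)$ and $\lambda:=\sqrt{2\delta}\le\epsilon\sigma/(4\beta)$. Then, for every $x$,*
$$\tfrac12\,\Gamma_{\alpha(1-\epsilon)}\big(x,\lambda\sigma/6\big)\le v_{\mathrm E}(x)-u^*(x)\le\beta\sup_{x'}\Gamma_{\alpha(1+\epsilon)}\big(x',\lambda\beta/\epsilon\big).$$

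## Appendix A: One-Period Estimates

Every $\psi\in\mathcal P$ satisfies
$$|\psi(g)-\mu(g)|\le\begin{cases}C\kappa\|g\|&\text{for an }f_k\text{ ball},\\ \kappa\operatorname{Lip}(g)&\text{for a Wasserstein ball}.\end{cases} \tag{A.1}$$
The second bound is immediate. For the first, write $\ell=d\psi/d\mu$. Then use $\mu(|\ell-1|)=2\mu((1-\ell)_+)$ and $f_k(t)\ge c(1-t)^2$ on $[0,1]$.

Define a seminorm by $|g|_*=\sqrt{2\operatorname{Var}_\mu(g)}$ in the $f_k$ case, and by $|g|_*=\|\nabla g\|_{L^2(\mu)}$ in the Wasserstein case. Let $\mathcal G(B)$ consist of the functions with $|g|_*\ge1/B$ that satisfy $\|g\|\le B$ or $\|g\|_{1,1}\le B$, respectively.

**Lemma A.** *Under Assumption 1, for $\delta\le\delta_0(B)$ and $g\in\mathcal G(B)$, there are $\psi\in\mathcal P$ and a function $G$ with the following properties, uniformly in $g$.*

1. *$\rho(g)=\psi(g)=\mu(G)$, and $\rho(\tau_vg)\ge KG(v)$ for all $v\in\mathbb R^d$.*
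2. *$\|\psi-\mu\|_{\mathrm{TV}}+\|G-g\|\le C\kappa$. In the $f_k$ case, also $d\psi/d\mu\le2$.*
3. *$\rho(g)=\mu(g)-\kappa|g|_*+O(\delta)$.*

*Proof.* We construct $\psi$ and $G$ with $\psi(g)=\mu(G)$ such that, for every center $\mu'$,
$$\psi'(g)\ge\mu'(G)\quad\text{for all }\psi'\text{ in the ball of radius }\delta\text{ around }\mu'. \tag{A.2}$$
Both families of balls commute with translations, so this gives part 1.

*The $f_k$ case.* Near zero, the conjugate function satisfies $f_k^*(t)=t+t^2/2+O(t^3)$ and $(f_k^*)'(t)=1+t+O(t^2)$. For small $s>0$, let $b_s\in[-B,B]$ be the unique number for which $\ell_s=(f_k^*)'(s(b_s-g))$ has mean one. Then $b_s=\mu(g)+O(s)$ and
$$\mu(f_k(\ell_s))=s^2|g|_*^2/4+O(s^3).$$
This quantity is continuous in $s$. It first equals $\delta$ at some $s=2\kappa/|g|_*+O(\delta)$. For that $s$, set $d\psi=\ell_s\,d\mu$ and
$$G=b_s-\frac{f_k^*(s(b_s-g))+\delta}{s}=g-\frac s2(b_s-g)^2-\frac\delta s+O(s^2).$$
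Integrating Fenchel's inequality $\ell\,s(b_s-g)\le f_k(\ell)+f_k^*(s(b_s-g))$ against $\mu'$ gives (A.2). Equality holds for $\mu'=\mu$ and $\ell=\ell_s$. The expansions give parts 2 and 3.

*The Wasserstein case.* For small $s>0$, the map $I+s\nabla g$ is a bi-Lipschitz bijection. Its inverse $T_s(w)$ attains
$$g_s(w)=\min_{w'}\Big\{g(w')+\frac{|w'-w|^2}{2s}\Big\}=g(w)-\frac s2|\nabla g(w)|^2+O(s^2).$$
The cost $\mu(|T_s-I|^2)=s^2|g|_*^2+O(s^3)$ is continuous in $s$. It first equals $\delta$ at some $s=\kappa/|g|_*+O(\delta)$. Let $\psi$ be the image of $\mu$ under $T_s$, and let $G=g_s-\delta/(2s)$. The definition of $g_s$ gives (A.2), with equality for $\mu$ and $\psi$. The expansion gives part 3 and the bound on $G-g$.

Finally, $\psi$ has density $m(w+s\nabla g(w))\det(I+s\nabla^2g(w))$ almost everywhere. The determinant is $1+O(s)$. By a change of variables,
$$\int|m(w+s\nabla g(w))-m(w)|\,dw\le B\int_0^s\!\!\int|\nabla m(w+t\nabla g(w))|\,dw\,dt\le Cs.$$
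Hence $\|\psi-\mu\|_{\mathrm{TV}}\le Cs$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 1

By (A.1), $\|\mathcal Tu_0-u_0\|\le C_0\kappa$. Consider the uniformly closed set
$$\mathcal U=\{u:\|u-u_0\|\le\beta C_0\kappa,\ \|u-u_0\|_{1,1}\le1\}.$$
We show that $\mathcal T$ maps $\mathcal U$ into itself. Fix $u\in\mathcal U$ and an open ball $\mathbb Y'\supset\mathbb Y$.

*Step 1: the robust expectation.* Since $u_0$ is nonconstant and $m>0$, the quantity $|\tau_yu_0|_*$ is bounded away from zero on $\mathbb Y'$. Interpolation gives $\|\nabla(u-u_0)\|\le C\sqrt\kappa$. Hence $\tau_yu\in\mathcal G(B)$ for a fixed $B$ and all $y\in\mathbb Y'$.

Let $\psi^y,G^y$ be given by Lemma A. They are Borel in $y$, because $s$ is the first root of a jointly continuous function. Put $\chi(y)=\rho(\tau_yu)-Ku(y)$. For $y\in\mathbb Y'$ and all $y'$,
$$K(G^y-\tau_yu)(y'-y)\le\chi(y')\le(\psi^y-\mu)(\tau_{y'}u), \tag{B.1}$$
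with equality at $y'=y$.

As functions of $y'$, both outer terms have $\|\cdot\|_{1,1}$ norm at most $C\kappa$. On the left, this follows from the smoothing property of $K$. On the right, it follows from the total variation bound. So on $\mathbb Y'$, the function $\chi$ is both a supremum and an infimum of such functions. It is therefore semiconvex and semiconcave with constant $C\kappa$.

On an open convex set, a function with both properties has a $C\kappa$-Lipschitz gradient [18, Corollary 3.3.8]. Thus $\|\chi\|_{1,1}\le C\kappa$ on $\mathbb Y'$.

The difference of the outer terms in (B.1) is nonnegative, vanishes at $y$, and has a $C\kappa$-Lipschitz gradient. It dominates $D_u(y',\psi^y)$. Therefore
$$D_u(y',\psi^y)\le C\kappa|y'-y|^2. \tag{B.2}$$

*Step 2: the maximizer.* We have $\mathcal Tu(x)=\max_a(Q_0+Q_1)(x,a)$, where
$$Q_1=\alpha\big(\chi+K(u-u_0)\big)\circ F,\qquad\|Q_1\|_{1,1}\le C\kappa .$$
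By Assumption 2, $(Q_0+Q_1)(x,\cdot)$ is uniformly strongly concave on a ball of fixed radius around $a_0(x)$. Outside this ball, it is below its value at $a_0(x)$ by a fixed amount. So it has a unique maximizer $a_0(x)+b(x)$, which is interior. The loss from any other action is comparable to its squared distance from this maximizer.

Let $H(x,b)=\nabla_aQ_0(x,a_0(x)+b)$. It has bounded second derivatives and $H(x,0)=0$, so $|\nabla_xH(x,b)|\le C|b|$. Also $|H(x,b)-H(x,b')|\ge c|b-b'|$ on the fixed ball. The first-order condition is
$$H(x,b(x))=-\nabla_aQ_1(x,a_0(x)+b(x)).$$
It gives $|b(x)|\le C\kappa$, and then
$$c|b(x)-b(x')|\le C\kappa|x-x'|+C\kappa|b(x)-b(x')| .$$
Hence $\|b\|_{0,1}\le C\kappa$.

It follows that $\|\Theta(\cdot,b(\cdot))\|_{0,1}\le C\kappa$ for any fixed $\Theta\in C_b^2$ with $\Theta(x,0)=0$. Apply this to the increments of $F$ and of $\nabla_xQ_0$ in the action. The first application shows that the closed-loop map is within $C\kappa$ of $h_0$ in $\|\cdot\|_{0,1}$. The second, together with the envelope formula
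$$\nabla\mathcal Tu(x)=\nabla_x(Q_0+Q_1)(x,a_0(x)+b(x)),$$
gives $\|\mathcal Tu-u_0\|_{1,1}\le C\kappa\le1$.

*Step 3: conclusion.* We also have $\|\mathcal Tu-u_0\|\le\alpha\beta C_0\kappa+C_0\kappa=\beta C_0\kappa$. Thus $\mathcal T\mathcal U\subset\mathcal U$, and $u^*\in\mathcal U$. Taking $u=u^*$ above proves parts 1–3.

For every action $a$, parts 2 and 3 give
$$r(x,a)+\alpha\psi^{h(x)}(\tau_{F(x,a)}u^*)=u^*(x)+\alpha D(F(x,a),\psi^{h(x)})-\Delta(x,a)\le u^*(x).$$
Averaging over $a$ shows $\overline{\mathcal T}u^*\le u^*$. The reverse inequality follows by choosing $a^*(x)$. This proves part 4. ∎

### B.2 Proof of Lemma 1

Uniformly in $y$ and $w$, Proposition 1 gives $h(y+w)=h_0(y+w)+O(\kappa)$ and
$$h(y+v+w)-h(y+w)=\nabla h_0(y+w)v+O\big((|v|+\kappa)|v|\big).$$
By homogeneity and uniform continuity on compact sets, we may replace the integrand by $\Phi(h_0(y+w),\nabla h_0(y+w)v)$. The error is at most $\epsilon|v|^q/2$ when $\eta$ and $\delta$ are small.

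For $|v|=1$, these functions of $w$ are uniformly bounded and uniformly equicontinuous. They are therefore uniformly approximable by bounded functions with a common Lipschitz constant. By (A.1), replacing $\psi$ by $\mu$ costs at most $\epsilon|v|^q/2$ for small $\delta$. ∎

### B.3 Proof of Theorem 2

By (3.1), the series $\Phi=\sum_t\alpha^tn_t$ converges in $\mathcal C_q$. It satisfies
$$n_0\le\Phi\le Cn_0,\qquad\alpha\mathcal L\Phi=\Phi-n_0 .$$
For each $\epsilon>0$,
$$\Phi(y,v+\xi)\le\Phi(y,v)+\epsilon|v|^q+C_\epsilon|\xi|^q. \tag{B.3}$$
To see this, use uniform continuity when $|\xi|/|v|$ is small, and $\Phi\le Cn_0$ otherwise.

Run any policy against the shadow input. Put $v_t=Y_t-\widetilde Y_t$ and $\xi_t=F(X_t,A_t)-h(X_t)$. Then $\Delta(Z_t)\ge c|\xi_t|^2$, $v_0=\xi_0$, and
$$v_{t+1}=h(\widetilde Y_t+v_t+W_t)-h(\widetilde Y_t+W_t)+\xi_{t+1}.$$
Since $h$ is $2L$-Lipschitz, (B.3) and Lemma 1 provide $\eta>0$ such that, when $|v_t|\le\eta$,
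$$\alpha E_t\Phi(\widetilde Y_{t+1},v_{t+1})\le\Phi(\widetilde Y_t,v_t)-\tfrac12|v_t|^q+CE_t|\xi_{t+1}|^q .$$

Let $V_t=\min\{\Phi(\widetilde Y_t,v_t),\eta^q\}$. If $V_t<\eta^q$, then $|v_t|<\eta$ and the last display applies. If $V_t=\eta^q$, then $\alpha V_{t+1}\le\alpha V_t$. In both cases,
$$\alpha E_tV_{t+1}\le(1-c)V_t+CE_t|\xi_{t+1}|^q .$$
Also $V_0\le C|\xi_0|^q$. Since $q\le2$ and $\mathbb Y$ is bounded, $|v_t|^2\le CV_t$. Multiplying by $\alpha^t$ and summing yields
$$E\sum_t\alpha^t|v_t|^2\le CE\sum_t\alpha^t|\xi_t|^q .$$
By (4.1) and part 3 of Proposition 1,
$$J-u^*(x)\le E\sum_t\alpha^t\big(C\kappa|\xi_t|^q-c|\xi_t|^2\big)\le\beta\sup_{s\ge0}\,(C\kappa s^q-cs^2).$$
The supremum is zero if $q=2$ and $\delta$ is small. If $q<2$, it is $O(\kappa^{2/(2-q)})$. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Lemma 2

Put $g=\tau_yu_0$ and $g'=\frac12\tau_{y'}u_0$. These functions are nonconstant and have different oscillations, so $g+g'$ is nonconstant too. By compactness, Lemma A applies uniformly to $\tau_yu$, to $\frac12\tau_{y'}u$, and to their sum. Since $D_u\ge0$,
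$$\begin{aligned}D_u(y,\psi)+D_u(y',\psi)&\ge\rho\big(\tau_yu+\tfrac12\tau_{y'}u\big)-\rho(\tau_yu)-\rho\big(\tfrac12\tau_{y'}u\big)\\&=\kappa\big(|g|_*+|g'|_*-|g+g'|_*\big)+O(\delta).\end{aligned}$$

The seminorm is Hilbertian and vanishes only on constants. So the bracket vanishes only if $\tau_{y'}u_0=b_1\tau_yu_0+b_2$ with $b_1>0$. Comparing suprema and infima gives $b_1=1$ and $b_2=0$, which would make $y'-y$ a period. The bracket is therefore positive on $\mathcal K$. It is also continuous, so it is bounded away from zero. ∎

### C.2 Proof of Lemma 3

*Step 1: there are finitely many growth rates.* For a unit vector $v$ and $t\ge1$,
$$n_t(y,v)=\int n_{t-1}(h_0(x),\nabla h_0(x)v)\,m(x-y)\,dx .$$
The first factor lies in $[0,L^{qt}]$ and does not depend on $y$. By Hölder's inequality and Assumption 1, for every $s>1$ and $y,y'\in\mathbb Y$,
$$n_t(y,v)\le C_sL^{qt/s}\,n_t(y',v)^{1-1/s}. \tag{C.1}$$
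Take $t$-th roots, let $t\to\infty$, and then let $s\to\infty$. This shows that
$$R(v):=\limsup_t\,n_t(y_*,v)^{1/t}=\limsup_t\,\sup_yn_t(y,v)^{1/t}.$$
The sets $\{v:R(v)\le b\}$, $b\ge0$, are nested linear subspaces. Hence $R$ takes finitely many values. Bounding $\|M_t\|$ by the sum of its column norms shows that $R(v_*)=e^{\Lambda(q)}$ for some unit vector $v_*$.

By (3.1), we can choose $\theta\in(e^{-\Lambda(q)},\alpha)$ such that $1/\theta$ is not a value of $R$.

*Step 2: a strict inequality.* We claim that the range of $\theta\mathcal L-I$ contains a strictly positive function on $\mathbb Y\times S^{d-1}$. Suppose not. Separating this range from the open cone of strictly positive functions gives a probability measure $\zeta$ that annihilates the range. Hence
$$\int n_t\,d\zeta=\theta^{-t}\qquad\text{for all }t. \tag{C.2}$$

Let $v_1,\dots,v_j$ be an orthonormal basis for the span of the support of the second marginal of $\zeta$. For unit $v$ in this span, $n_t(y,v)\le C\sum_in_t(y,v_i)$. So (C.2) gives $1/\theta\le\max_iR(v_i)$.

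Conversely, $\int|Mv|^q\,d\zeta$ is positive for every nonzero linear map $M$ on the span. By homogeneity and compactness, $|Mv_i|^q\le C\int|Mv|^q\,d\zeta$ for all $M$. Using (C.1), Jensen's inequality and (C.2),
$$n_t(y_*,v_i)\le C\int n_t(y_*,v)\,\zeta(dy,dv)\le CC_sL^{qt/s}\,\theta^{-t(1-1/s)} .$$
This gives $R(v_i)\le1/\theta$. Therefore $1/\theta=\max_iR(v_i)$, contrary to the choice of $\theta$.

The claim follows. After scaling, we obtain $\Phi_0\in\mathcal C_q$ with $\theta\mathcal L\Phi_0\ge\Phi_0+n_0$.

*Step 3: positivity at the given point.* Put $\Phi_j=(\theta\mathcal L)^j\Phi_0$. Since $\mathcal L$ is positive,
$$\theta\mathcal L\Phi_j\ge\Phi_j,\qquad\Phi_j\ge\Phi_0+\sum_{t<j}\theta^tn_t .$$
Since $\theta R(v_*)>1$, the last sum diverges at $(y_*,v_*)$. Take $\Phi=\Phi_0+\Phi_j$ with $j$ large. ∎

### C.3 Proof of Theorem 3

Apply Lemma 3 with $y_*=h_0(x)$, and choose $b$ with $\nabla_aF(x,a_0(x))b=v_*$. The policy plays $a^*(x)$ or $a^*(x)+\epsilon b$ with equal probability, and then follows $a^*$.

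Let $Y_t,Y_t'$ be the two resulting trajectories, and put $v_t=Y_t'-Y_t$. Both are functions of the past inputs alone. As $\epsilon,\delta\to0$, we have $Y_0\to y_*$ and $v_0/\epsilon\to v_*$. So $\Phi(Y_0,v_0)\ge c\epsilon^q$ for small $\epsilon$ and $\delta$.

By Lemmas 1 and 3, there is $\eta>0$ such that, under every exogenous input,
$$\theta E_t\Phi(Y_{t+1},v_{t+1})\ge\Phi(Y_t,v_t)\qquad\text{when }|v_t|\le\eta .$$
The periods of $u_0$ form a closed subgroup of $\mathbb R^d$ containing no line, so they form a discrete set. Decrease $\eta$ until no nonzero period has length at most $2L\eta$.

Take $\epsilon$ small enough that $|v_0|\le\eta$, and let $T=\inf\{t:|v_t|>\eta\}$. The process $\theta^{t\wedge T}\Phi(Y_{t\wedge T},v_{t\wedge T})$ is a bounded submartingale. With the convention $\theta^\infty=\alpha^\infty=0$, this gives
$$c\epsilon^q\le CE\theta^T\le CE\alpha^T .$$

On $\{T<\infty\}$ we have $\eta\le|v_T|\le2L\eta$. The law $\psi_T$ does not depend on the coin. Hence (4.1) and Lemma 2 give
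$$J-u^*(x)\ge\frac\alpha2E\Big[\alpha^T\big(D(Y_T,\psi_T)+D(Y_T',\psi_T)\big)\Big]-C\epsilon^2\ge c\kappa\epsilon^q-C\epsilon^2 .$$
Choosing $\epsilon=(c\kappa/(2C))^{1/(2-q)}$ completes the proof. ∎

## Appendix D: Proofs for Section 6

### D.1 Proof of Theorem 4

By (A.1), the functional $\mu-\rho$ is $C\kappa$-Lipschitz in the supremum norm. By contraction, $u^*$ and $\bar u^*$ are within $C\kappa$ of $u_0$. With (2.1), this proves the uniform upper bound.

For $\|u\|\le\beta$, we also have $\operatorname{Lip}(\overline{\mathcal T}u)\le C+C\kappa\operatorname{Lip}(u)$. Hence $\bar u^*$ is Lipschitz uniformly in small $\delta$. Let $\overline Q(x,\nu)$ be the objective in the CAU equation. It is uniformly Lipschitz in $x$ and concave in $\nu$. The difference $\overline Q(x,\nu)-\nu(Q_0(x,\cdot))$ is $C\kappa$-Lipschitz in $\nu$. Therefore no CAU maximizer gives weight to an action whose nominal loss exceeds $C\kappa$.

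*Step 1: secrecy is worth $c\kappa$ one period later.* Choose small closed balls $O$ and $O'$ centered at $x_*$ and $w_*$ with the following properties. On $O$, actions other than $a_1,a_2$ have nominal loss bounded away from zero. On $O\times O'$, condition 3 of Assumption 3 continues to hold.

From $x\in O$, play the equal mixture $\nu_*$ of $a_1$ and $a_2$, and then follow the CAU policy. Telescoping gives
$$J-\bar u^*(x)=\sum_t\alpha^tE\big[r(Z_t)+\alpha\bar u^*(X_{t+1})-\bar u^*(X_t)\big].$$
The first term is at least $\overline Q(x,\nu_*)-\bar u^*(x)$. Each later term has nonnegative conditional expectation given the past.

On $\{W_0\in O'\}$, the CAU action at time $1$ is the nominal one in both branches. Given such a $W_0$, the bracket at time $1$ has conditional mean
$$\frac\alpha2\sum_{i=1}^2D_{\bar u^*}\big(h_0(F(x,a_i)+W_0),\psi_1\big)\ge c\kappa,$$
by Lemma 2. The event has probability at least $\mu(O')-C\kappa$. Hence, for some $c_1>0$ and every exogenous input,
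$$J\ge\overline Q(x,\nu_*)+2c_1\kappa .$$
On the set $N=\{x\in O:\overline Q(x,\nu_*)\ge\bar u^*(x)-c_1\kappa\}$, this policy earns at least $\bar u^*(x)+c_1\kappa$.

*Step 2: $N$ has volume at least $c\kappa$.* Choose $x_1,x_2$ in the interior of $O$ at which $a_1,a_2$, respectively, are uniquely optimal. For $z$ in a small fixed ball orthogonal to $x_2-x_1$, consider the segment from $x_1+z$ to $x_2+z$.

Along the segment, the CAU-optimal weights on $a_1$ form a nonempty interval with closed graph. This interval is $\{1\}$ at one end and $\{0\}$ at the other. The closed sets on which it meets $[0,\frac12]$ and $[\frac12,1]$ cover the segment, so they intersect. Thus $\nu_*$ is optimal somewhere on the segment.

By the Lipschitz bound, $N$ contains a subsegment of length $c\kappa$. Fubini's theorem gives the volume bound. In particular, $\|v_{\mathrm E}-\bar u^*\|\ge c_1\kappa$.

*Step 3: the pointwise lower bound.* From any $x$, follow the CAU policy, but switch to the policy of Step 1 if $X_1\in N$. Given $(A_0,W_0)$, the remaining input is exogenous. So this earns at least
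$$\bar u^*(x)+\alpha c_1\kappa P(X_1\in N).$$
For $\psi\in\mathcal P$, Markov's inequality gives $\mu(d\psi/d\mu<\frac12)\le\delta/f_k(\frac12)$. Hence, for all $y\in\mathbb Y$,
$$\psi(N-y)\ge\tfrac12\mu(N-y)-C\delta\ge c\kappa .$$
The gain is therefore at least $c\delta$.

*Step 4: the pointwise upper bound.* Use the shadow input (4.2), with $\psi^y$ given by Lemma A for $\tau_yu^*$. Let $\widetilde X_0=x$ and $\widetilde X_{t+1}=\widetilde Y_t+W_t$. For any policy, let $T$ be the first time that $A_t\ne a^*(X_t)$.

The terms of (4.1) before $T$ vanish, and $D\le C\kappa$ always. At time $T$, we have $X_T=\widetilde X_T$ and $\Delta(Z_T)\ge\operatorname{gap}(\widetilde X_T)-C\kappa$. Therefore
$$J-u^*(x)\le C\kappa\sum_t\alpha^tP\big(\operatorname{gap}(\widetilde X_t)\le C\kappa\big).$$
The term $t=0$ vanishes if $\operatorname{gap}(x)>C\kappa$. Each later probability is $O(\kappa)$, by condition 1 of Assumption 3 and $d\psi^y/d\mu\le2$. Since $\bar u^*\ge u^*$, the proof is complete. ∎

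### D.2 Proof of Theorem 5

Norms and inner products in this proof are those of $L^2(\mu)$. Every $\psi\in\mathcal P$ has density $1-\lambda b$ with $\mu(b)=0$ and $\|b\|\le1$. Since $|e_z|\le\beta/\sigma$, the choice $b=e_z$ is feasible. By Cauchy–Schwarz, it minimizes $\psi(g_z)$. Thus
$$\psi(g_z)-\rho(g_z)=\lambda\sigma_z\big(1-\langle b,e_z\rangle\big)\ge\tfrac12\lambda\sigma_z\|b-e_z\|^2, \tag{D.1}$$
with equality when $\|b\|=1$.

*Upper bound.* Let $\widetilde Z_t$ be the trajectory of $a^*$ from $x$, and use the exogenous input $b_t=e_{\widetilde Z_t}$. Its conditional densities are at most $1+\epsilon/4$.

Given any policy, let $Z_t^s$ be the trajectory that agrees with it through time $s$ and follows $a^*$ afterwards. Then $Z_t^t=Z_t$ and $Z_t^{-1}=\widetilde Z_t$. Weighted Cauchy–Schwarz gives
$$\|e_{Z_t}-e_{\widetilde Z_t}\|^2\le\frac4\epsilon\sum_{s=0}^t(1-\epsilon/4)^{-(t-s)}\|e_{Z_t^s}-e_{Z_t^{s-1}}\|^2 .$$
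In the $s$-th term, change the conditional law of $W_s,\dots,W_{t-1}$ to the nominal one. Since $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$,
$$E\sum_t\alpha^t\|e_{Z_t}-e_{\widetilde Z_t}\|^2\le\frac4\epsilon\,E\sum_s\alpha^sS_{\alpha(1+\epsilon)}\big((X_s,a^*(X_s)),Z_s\big).$$
Combine this with (2.2), the equality case of (D.1), and $\sigma_z\le\beta/2$.

*Lower bound.* Toss a fair coin between $a^*(x)$ and $a$, and then follow $a^*$. Let $Z_t,Z_t'$ be the two trajectories. Fix an exogenous input with conditional densities $1-\lambda b_t$, and put
$$d_t=\|b_t-e_{Z_t}\|^2+\|b_t-e_{Z_t'}\|^2,\qquad U_t=S_{\alpha(1-\epsilon)}(Z_t,Z_t').$$
Given the past, write $U_{t+1}=H(W_t)$, where $0\le H\le4\beta$. Then
$$\langle b_t,H\rangle\le\frac\beta\sigma\mu(H)+\sqrt{4\beta d_t\,\mu(H)}\le\Big(\frac\beta\sigma+1\Big)\mu(H)+\beta d_t .$$
By the bound on $\lambda$, it follows that $E_tU_{t+1}\ge(1-\epsilon)\mu(H)-d_t$. Hence
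$$U_t=\|e_{Z_t}-e_{Z_t'}\|^2+\alpha(1-\epsilon)\mu(H)\le3d_t+\alpha E_tU_{t+1}.$$
Iterating gives $U_0\le3E\sum_t\alpha^td_t$. By (2.2) and (D.1),
$$J-u^*(x)\ge\frac{\lambda\sigma}4E\sum_t\alpha^td_t-\frac12\Delta(x,a)\ge\frac12\Big(\frac{\lambda\sigma}6U_0-\Delta(x,a)\Big).$$
The right side does not depend on the input. Taking the supremum over $a$ completes the proof. ∎
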